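\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jsum}{{\textstyle\sum_*}}

\title{Balanced allocation: tight recovery times after bursts of any length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $d$-way balanced allocation, a job probes $d$ of $n$ queues at random and joins the shortest. After a burst that exceeds capacity, the queues need some time beyond the optimal recovery period to return to normal. For $d=2$ and bursts of $O(n^4)$ jumps, Diwan, Raghavan and Upfal bound the expected increment by $O(\log\log n)$ mean service times for a given queue, and by $O(\log n)$ for the system. For Poisson arrivals, exponential service, fixed rates and fixed $d\ge2$, we strengthen this in three ways.
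\begin{enumerate}
\item \textbf{Bursts}: The expected increment for a given queue is $O(1)$, whatever the number of queues and the length of the burst. For $k$ given queues it is $O(\log 2k)$. This order is tight as $k\to\infty$ for every burst lasting at least one mean service time.
\item \textbf{Noise}: The same bounds hold when each job sees the depths through fresh additive noise with any fixed distribution.
\item \textbf{The exact constant}: Without noise, we determine the coefficient of $\log k$ for all those burst lengths. At high ambient load it is the inverse of a spectral gap. At low load it increases with the length of the burst until it reaches an explicit limit.
\end{enumerate}
Here a queue has recovered once it agrees forever with its counterpart in a coupled system that never saw the burst.
\end{abstract}

\section{Introduction}

A service that is overloaded for a while builds up a backlog, and no scheduler can remove that backlog faster than the spare capacity allows. A scheduler can still lose time by letting some servers idle while others are far behind. Diwan, Raghavan and Upfal~\cite{DRU} measure this loss by the \emph{incremental} recovery time, the time needed beyond the optimal recovery period.

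Their Theorem~1 concerns an initially empty system of $n$ queues and a burst of $O(n^4)$ jumps that leaves $m$ jobs per queue. We quote it in mean service times, each of which is $\Theta(n)$ jumps. Random assignment has an increment of $\Omega(\sqrt m)$. Two-way balanced allocation has an expected increment of $O(\log\log n)$ for a given queue and $O(\log n)$ for the system.

The $\log\log n$ term comes from charging a given queue for the deepest queue in the system. We show that this charge is unnecessary, as is the limit on the length of the burst. The increment is governed by how many queues are required to recover. Throughout, $d$ and the arrival rates are fixed, and constants may depend on them.

Section~\ref{sec:framework} defines the model and the recovery time. The results are arranged as follows.

\paragraph{Baseline:} Section~\ref{sec:baseline} adapts a known coupling and a known potential argument to noisy probes.

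\paragraph{Recovery under bursts and noise:} Section~\ref{sec:bursts} shows that any $k$ queues recover within expected time $O(\log 2k)$ of the optimal recovery time (Theorem~\ref{th:main}). This holds for every $d\ge2$, every burst length, and every fixed law of additive noise drawn afresh for each job. A given queue therefore needs $O(n)$ incremental jumps, in place of $O(n\log\log n)$. For bursts of length at least $1$ we prove a matching lower bound as $k\to\infty$.

\paragraph{Recovery with exact information:} Sections~\ref{sec:exact} and~\ref{sec:all} find the coefficient of $\log k$ when there is no noise and the burst has length at least $1$ (Theorem~\ref{th:sharp}). After a long burst it is $1/\min(\gamma,\kappa)$. The rate $\gamma$ describes how excess jobs disappear near equilibrium, and $\kappa$ describes queues that fall behind while the backlog drains. Either can be the smaller, depending on the load.

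\medskip
Section~\ref{sec:related} discusses earlier work and the ideas we take from it.

\section{Framework}\label{sec:framework}

\subsection{The core model}

A state $x\in\mathbb Z_{\ge0}^n$ lists the queue depths. Each queue has a Poisson clock of rate $1$, and a ring removes a job if the queue is nonempty. Jobs arrive in a Poisson stream of rate $\ell n$. Each job draws independent uniform probes $i_1,\dots,i_d$, where $d\ge2$, and an independent noise vector $\zeta\in(-\infty,\infty]^d$. The first slot $r$ that minimizes $x_{i_r}+\zeta_r$ \emph{wins}, and the job joins queue $i_r$.

The law of $\zeta$ is fixed. We assume only that, with positive probability, all its coordinates are finite. \emph{Exact information} means $\zeta=0$. For $d=2$, the fuzz model of~\cite{DRU} with integer parameter $b$ is obtained by taking $(0,b+\frac12)$ in random order. Taking $\zeta=(0,\infty)$ with some probability less than $1$ models comparisons that sometimes fail altogether.

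Fix $0<\lambda<1<\Lambda$. These are $\lambda_{\rm low}/\mu$ and $\lambda_{\rm high}/\mu$ in~\cite{DRU}. Ambient jobs arrive at rate $\lambda n$ at all times. During the burst $(-T,0]$, further jobs arrive at rate $(\Lambda-\lambda)n$. Put
\[
m=(\Lambda-1)T,\qquad t_*=\frac{m}{1-\lambda}.
\]
Up to an additive constant, $t_*$ is the optimal recovery period of~\cite{DRU}.

\subsection{Measuring recovery}

As in the proof in~\cite{DRU}, we measure recovery by a coupling. System $X$ receives all jobs and system $Y$ receives only the ambient jobs. They share their clocks, and a common job has the same probes and noise in both. The state $X(-T)=Y(-T)$ is either empty or drawn from the steady state at rate $\lambda$. All results cover both starts.

Queue $i$ is \emph{affected} at time $t$ if $X_i(t)\ne Y_i(t)$. The recovery time of a set $S$ of $k$ queues is
\[
R_S=\sup\{t\ge0:\text{some queue of $S$ is affected at time $t$}\},\qquad \sup\emptyset=0.
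\]
A queue may become affected many times, and $R_S$ waits until this has happened for the last time.

We also compare with a stationary system $Y^*$. For the steady-state start, $Y^*=Y$. For the empty start, $Y^*$ begins in an independent stationary state and uses the same events as $Y$. Define $R_S^*$ as $R_S$, with $Y^*$ in place of $Y$.

Let $N(t)$ be the number of arrivals minus the number of rings in $(-T,t]$. The \emph{optimal recovery time} and the \emph{increment} are
\[
\tau=\inf\{t\ge0:N(t)\le0\},\qquad D_S=R_S-\tau .
\]
During $[0,\tau)$, every scheduler holds more jobs than it did before the burst.

\subsection{Notation}

Positive constants $c,C$ may change from line to line. They depend on $d,\lambda,\Lambda$, the noise law and any auxiliary parameters that have been fixed, but never on $n,k,T$, time or the state. By symmetry, we may and do take $S$ to be a uniformly random $k$-set, independent of the queues.

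Given $x$, let $\xi,\xi'$ be the depths of two independent uniform queues, and let $\langle\cdot\rangle$ average over these choices. Write
\[
\bar x=\langle\xi\rangle,\qquad s_j=\langle\one\{\xi\ge j\}\rangle,\qquad I=1-s_1,\qquad \Phi_\theta=\langle e^{\theta\xi}\rangle .
\]
For states $y\le x$ (coordinatewise), let $\chi$ be the fraction of affected queues, and put
\[
v_j=s_j(x)-s_j(y),\qquad Z=\sum_{j\ge1}v_j=\bar x-\bar y,\qquad W=\sum_{j\ge1}w_jv_j .
\]
The weights $0=w_0<w_1\le w_2\le\cdots$ will be chosen as needed, and $g_j=w_j-w_{j-1}$. Always $W\ge w_1Z\ge w_1\chi$.

The generator is $\A F=\jsum\Delta F$, where $\jsum$ sums over transitions, weighted by their rates, and $\Delta F$ is the change in $F$. For fixed $n$ the rates are bounded, and our functions grow at most exponentially in the number of jobs, so Dynkin's formula applies. We use a standard consequence: if $F\ge0$ and $\A F\le-cF+C$, then $\E F(t)\le e^{-ct}\E F(0)+C/c$, and the stationary mean of $F$ is at most $C/c$. When a lemma starts from a given pair $y\le x$, time is reset to $0$ and only ambient jobs arrive.

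\section{Baseline: coupling and balance}\label{sec:baseline}

\subsection{The coupling}

Every common event preserves the order $y\le x$. This is clear for rings. For an arrival, suppose slot $r$ wins in $y$. If $y_{i_r}<x_{i_r}$, the order is preserved. Otherwise slot $r$ shows the same value in $x$ and no other slot shows a smaller value than in $y$, so $r$ also wins in $x$. Hence $Y\le X$ at all times.

Let $p_x(j)$ be the sum over $r$ of the probability that slot $r$ wins when it probes depth $j$ and the other slots probe uniform queues. Queue $i$ receives jobs at rate $\ell p_x(x_i)$. The function $p_x$ is nonincreasing, $p_x\le d$, and $\langle p_x(\xi)\rangle=1$. For $\theta>0$,
\begin{equation}\label{eq:basic}
\A\bar x=\ell-1+I,\qquad
\A\Phi_\theta=\ell(e^\theta-1)\langle p_x(\xi)e^{\theta\xi}\rangle-(1-e^{-\theta})(\Phi_\theta-I).
\end{equation}
The second identity also holds with $-\theta$ in place of $\theta$. Chebyshev's association inequality gives
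\begin{equation}\label{eq:phi}
\A\Phi_\theta\le-(1-e^{-\theta})(1-\ell e^\theta)\Phi_\theta+1,\qquad
\A\Phi_{-\theta}\le-(1-e^{-\theta})(\ell-e^\theta)\Phi_{-\theta}.
\end{equation}

Take $0<a\le1$ with $e^a<\min(\Lambda,1/\lambda)$. The first inequality shows that the ambient chain is positive recurrent, so $R_S<\infty$ almost surely. The second gives $\E I(X(t))\le\E\Phi_{-a}(X(t))\le e^{-c(t+T)}$ during the burst. Therefore
\begin{equation}\label{eq:start}
\E\Phi_a(Y(t))\le C\quad(t\ge-T),\qquad \E\bar X(0)\le m+C .
\end{equation}

Say that an event \emph{touches} a queue if it is a ring at that queue or an arrival that probes it. After the burst, each queue is touched at rate at most $d+1$. If $R_S>0$, then at time $R_S$ an event touches a queue of $S$ that was affected just before. Counting such events, for $t\ge0$ and any stopping time $\varsigma\le\infty$ of the queues,
\begin{equation}\label{eq:last}
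\Pr(t<R_S\le\varsigma)\le(d+1)k\int_t^\infty\E\big[\chi(u)\one\{u<\varsigma\}\big]\,du .
\end{equation}

\subsection{Balance}

Define $\Psi=\Phi_a\Phi_{-a}=\langle\cosh a(\xi-\xi')\rangle$. By Jensen's inequality,
\begin{equation}\label{eq:spread}
\langle e^{\pm a(\xi-\bar x)}\rangle\le\Psi,\qquad\text{and in particular}\qquad I\le\Psi e^{-a\bar x}.
\end{equation}

\begin{lemma}\label{lem:balance}
If $a$ is a small enough constant, then $\A\Psi\le-c\Psi+C$ for $\ell\in\{\lambda,\Lambda\}$.
\end{lemma}

\begin{proof}
The drift of a queue of depth $j$ is $\nu(j)=\ell p_x(j)-\one\{j>0\}$, which is nonincreasing in $j$. Expanding $\cosh(u\pm a)$ gives
\begin{equation}\label{eq:cosh}
\A\Psi\le-\sinh(a)\,\big\langle\sinh(a|\xi-\xi'|)\,|\nu(\xi)-\nu(\xi')|\big\rangle+C_0a^2\Psi,
\end{equation}
where $C_0$ does not depend on $a$.

Choose $B$ so that, with probability $p_0>0$, the noise coordinates are finite and within $B$ of one another. Suppose that $j'-j>2B$ and that at least half of the depths lie in $[j,j']$. We claim that
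\begin{equation}\label{eq:bias}
\nu(j)-\nu(j')\ge c_0:=\lambda p_04^{1-d}.
\end{equation}
Condition on such a noise vector. Let $r_0$ be the slot that wins when all probed depths are equal, and let $r_1$ be any other slot. If the slots other than $r_0$ probe depths in the lower half of $[j,j']$, then $r_0$ wins at depth $j$ and loses at depth $j'$. If the slots other than $r_1$ probe depths in the upper half, the same is true of $r_1$. One of the two halves contains at least a quarter of all depths. No slot ever gains by showing a greater depth, so \eqref{eq:bias} follows.

Let $q$ be the quantile function of $\xi$. For $0<u<u'<1$ put
\[
f(u,u')=\sinh\big(a(q(u')-q(u))\big)\,\one\{q(u')-q(u)>2B\}.
\]
Since $f(u,u')\le f(u/2,(1+u')/2)$, a change of variables gives $\iint_{u<u'}f\le4\iint_{u'-u\ge1/2}f$. On the latter region, \eqref{eq:bias} applies wherever $f>0$. The average in \eqref{eq:cosh} is thus at least
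\[
\frac{c_0}{4}\big\langle\sinh(a|\xi-\xi'|)\one\{|\xi-\xi'|>2B\}\big\rangle\ge\frac{c_0}4(\Psi-\cosh 2B).
\]
It suffices to take $a\le c_0/(8C_0)$.
\end{proof}

We fix such an $a$ from now on. Since $\Psi\le\Phi_a$, the lemma and \eqref{eq:start} give $\E\Psi(X(0))\le C$.

\section{Incorporating bursts and noise}\label{sec:bursts}

While the average depth is large, \eqref{eq:spread} shows that almost no server is idle. The backlog should therefore drain at nearly the optimal rate until the average depth is constant. After that, the fraction of affected queues should fall exponentially. The first phase ends at a random time whose fluctuations grow with $T$, so a balance estimate at fixed times is not enough. We will prove one at the random time itself.

\begin{theorem}\label{th:main}
Fix $d\ge2$, $0<\lambda<1<\Lambda$ and a noise law as in Section~\ref{sec:framework}. There are $c,C>0$ such that the following hold for all $n\ge k\ge1$, all $T\ge0$ and every set $S$ of $k$ queues.
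\begin{enumerate}
\item $t_*\le\E\tau\le t_*+C$.
\item $\E|D_S|\le C\ln 2k$. In particular, a given queue has expected recovery time $t_*+O(1)$.
\item If $T\ge1$, then $\E D_S\ge c\ln k-C$.
\item $\E(R_S^*-\tau)^+\le C\ln2k$. For $t>0$, the law of $(X_i(t_*+t))_{i\in S}$ is within total variation distance $C\ln(2k)/t+CT/(nt^2)$ of its steady-state law.
\end{enumerate}
\end{theorem}

\subsection{Draining the backlog}

Let $\sigma_K=\inf\{t\ge0:\bar X(t)\le K\}$. Call $F(x,y)\ge\Psi(x)+\Phi_a(y)$ a \emph{potential} if $\E F(0)\le C$ and, after the burst,
\[
\A F\le-cF+C,\qquad |\Delta F|\le CF\ \text{ for every transition.}
\]
By Section~\ref{sec:baseline}, $\Psi(x)+\Phi_a(y)$ is itself a potential.

\begin{lemma}\label{lem:drain}
For each potential $F$ there are $K_0,C$ such that, for all $K\ge K_0$ and $t\ge0$,
\begin{align*}
\E F(\sigma_K+t)&\le C,& \E\sigma_K&\le t_*+C,\\
\E(\sigma_K-R_S)^+&\le C,& \E(\tau-\sigma_K)^+&\le K/(1-\lambda).
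\end{align*}
\end{lemma}

\begin{proof}
Put $e_K=e^{-\beta(\bar x-K)}$ with $0<\beta\le a/2$. Events occur at rate at most $2n$, and each changes $\bar x$ by at most $1/n$. So for small $\beta$,
\[
\A(Fe_K)\le e_K(\A F+C\beta F)\le e_K(-2c_1F+C_1).
\]
By convexity and \eqref{eq:basic}, $\A e_K\ge\beta(1-\lambda-I)e_K$. Set $A=C_1/(\beta(1-\lambda))$ and $G=(F-A)e_K$. Since $I\le Fe^{-a\bar x}$, we can choose $K_0$ so that
\[
\A G\le e_K(-2c_1F+A\beta I)\le-c_1Fe_K\qquad\text{whenever }\bar x>K\ge K_0 .
\]
On $\{\sigma_K>0\}$ we have $G(0)\le F(0)$, and $G\ge-Ae^\beta$ up to and including time $\sigma_K$. Dynkin's formula gives
\begin{equation}\label{eq:integral}
\E\int_0^{\sigma_K}Fe^{-a\bar X/2}\,dt\le\E\int_0^{\sigma_K}Fe_K\,dt\le C .
\end{equation}
In particular $\E\int_0^{\sigma_K}I\,dt\le C$. By \eqref{eq:basic} and \eqref{eq:start}, $(1-\lambda)\E\sigma_K\le m+C$.

Now $\sigma_K$ is finite, and Fatou's lemma gives $\E[G(\sigma_K);\sigma_K>0]\le\E F(0)$. On this event $1\le e_K(\sigma_K)\le e^\beta$, so $G(\sigma_K)\ge F(\sigma_K)-Ae^\beta$. Thus $\E F(\sigma_K)\le C$. The drift of $F$ extends this bound to time $\sigma_K+t$.

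If $x_i=y_i$, then $x_i\le\bar x/2$ or $y_i\ge\bar x/2$. So \eqref{eq:spread} gives $1-\chi\le Fe^{-a\bar x/2}$. A uniformly chosen member of $S$ is unaffected throughout $(R_S,\sigma_K)$. Hence $\E(\sigma_K-R_S)^+\le\E\int_0^{\sigma_K}(1-\chi)\,dt\le C$ by \eqref{eq:integral}.

Finally, $N(\sigma_K)\le n\bar X(\sigma_K)\le nK$. After the burst, $N$ is a simple random walk with drift $-(1-\lambda)n$. From any $j>0$ it reaches $0$ in expected time $j/((1-\lambda)n)$. This gives the last bound.
\end{proof}

The same random walk fact gives $\E\tau=\E N(0)^+/((1-\lambda)n)\ge t_*$. Writing $D_S=(R_S-\sigma_K)+(\sigma_K-\tau)$, we obtain, with $C$ independent of $K\ge K_0$,
\begin{equation}\label{eq:reduce}
\E(R_S-\sigma_K)^+-\frac K{1-\lambda}-C\ \le\ \E D_S\ \le\ \E(R_S-\sigma_K)^++C .
\end{equation}
Also, by \eqref{eq:spread} and \eqref{eq:phi},
\begin{equation}\label{eq:moment}
\E\Phi_a(X(\sigma_K+t))\le Ce^{aK}\qquad(t\ge0).
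\end{equation}

\subsection{Removing the last excess jobs}

\begin{lemma}\label{lem:clear}
From any pair $y\le x$, we have $\E R_S\le C(\ln2k+\Phi_a(x))$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, choose $M$ so that $\A\Phi_\theta\le-c\Phi_\theta$ whenever $\Phi_\theta\ge M$, for $\theta\in\{a/2,a\}$. Call a state \emph{light} if $\Phi_a\le M$. The system $X$ becomes light in expected time at most $C\Phi_a(x)$, so we may start from a light state. For bounded $n$ there are finitely many light states, and $X$ empties from each in finite expected time. We may therefore assume that $n$ is large.

\emph{Contraction.} We find weights such that
\begin{equation}\label{eq:contract}
\A W\le-c_2W\qquad\text{whenever }\Phi_{a/2}(x)\le M+1 .
\end{equation}
Both $W$ and $\A W$ add along a chain of states from $y$ to $x$. It is enough to treat the case where $x$ is $y$ with one extra job, in queue $i$ at height $j=x_i$. Then $nW=w_j$.

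A ring at $i$ lowers the height by one. An arrival leaves the states differing by one job. It can change the height only if it joins $i$ in $y$. If it joins $u$ in $x$, the new height is then $x_u+1$. The case $u=i$ has rate $\lambda p_x(j)$. The case $u\ne i$ requires one slot to probe $i$ and another to probe $u$. Since $\langle(w_{\xi+1}-w_j)^+\rangle=\sum_{l\ge j}s_lg_{l+1}$,
\begin{equation}\label{eq:adjacent}
n\A W\le-g_j+\lambda p_x(j)g_{j+1}+d^2\sum_{l\ge j}s_lg_{l+1}.
\end{equation}
Here $s_l\le(M+1)e^{-al/2}$. Also $p_x(j)(1-s_{j+1})\le1$, because $p_x$ is nonincreasing with mean $1$.

Take $g_j=(8d^2)^{-j}$ for $j\le J$, and $g_j=g_Je^{a(j-J)/4}$ for $j>J$. The right side of \eqref{eq:adjacent}, divided by $g_j$, is at most
\[
-1+\tfrac18+\tfrac14+O(e^{-aJ/2})\quad(j<J),\qquad
-1+\lambda e^{a/4}+O(e^{-aJ/2})\quad(j\ge J).
\]
Both bounds are negative for a large constant $J$. Since $w_j\le Cg_j$, this proves \eqref{eq:contract}. These weights also satisfy $W\le C\Phi_{a/2}(x)$.

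\emph{Staying in the contracting region.} Let $\varsigma$ be the first time that $\Phi_{a/2}(X)>M+1$. From a light state, \eqref{eq:contract} gives
\begin{equation}\label{eq:decay}
\E\big[\chi(t)\one\{t<\varsigma\}\big]\le Ce^{-c_2t}.
\end{equation}
The function $V=((\Phi_{a/2}-M)^+)^2$ starts at $0$, and the choice of $M$ gives
\[
\A V\le\jsum(\Delta\Phi_{a/2})^2\le C\Phi_a/n .
\]
As $\E\Phi_a(X(t))\le C$ for all $t$, it follows that $\Pr(\varsigma\le t)\le Ct/n$.

\emph{Restarting.} Run a round of length $t_1=(2/c_2)\ln n$. It succeeds if $\varsigma>t_1$ and $X(t_1)=Y(t_1)$. It fails with probability at most $Ct_1/n+Cne^{-c_2t_1}\le Ct_1/n\le\frac12$. After a failure, wait for a light state and run another round. The unconditional mean of this wait is at most $C\E\Phi_a(X(t_1))\le C$. So the systems coalesce from any light state in expected time at most $2(t_1+C)$. For the first round,
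\[
\E[R_S;\text{failure}]\le C+(3t_1+C)\Pr(\text{failure})\le C .
\]
On success, $R_S\le t_1<\varsigma$. Then \eqref{eq:last} and \eqref{eq:decay} give $\Pr(R_S>t,\text{success})\le\min(1,Cke^{-c_2t})$. Integrating over $t$ completes the proof.
\end{proof}

For lower bounds, we need some excess to remain at time $\sigma_K$.

\begin{lemma}\label{lem:excess}
Let $T\ge1$, $K\ge K_0$ and $c_3=\min(1,(\Lambda-\lambda)/2)$. Then $\Pr(Z(\sigma_K)<c_3)\le C/n+Ce^{-aK}$, with $C$ independent of $K$.
\end{lemma}

\begin{proof}
During the burst, $\A Z=\Lambda-\lambda-v_1\ge\Lambda-\lambda-Z$. Apply Dynkin's formula to $e^tZ(t)$ on $[-1,0]$. It shows that $Z(0)$ is at least $(\Lambda-\lambda)(1-e^{-1})$ plus a centered term of variance $O(1/n)$. Hence $\Pr(Z(0)<c_3)\le C/n$, which covers $\sigma_K=0$.

If $\sigma_K>0$, then $\bar X(\sigma_K)\ge K-1$. In that case $Z(\sigma_K)<1$ forces $\Phi_a(Y(\sigma_K))\ge e^{a(K-2)}$. This has probability at most $Ce^{-aK}$ by Lemma~\ref{lem:drain}.
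\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the potential $\Psi(x)+\Phi_a(y)$ and a large constant $K$.

(1) We have seen that $\E\tau\ge t_*$. Lemma~\ref{lem:drain} gives $\E\tau\le\E\sigma_K+\E(\tau-\sigma_K)^+\le t_*+C$.

(2) Lemma~\ref{lem:clear} at time $\sigma_K$, with \eqref{eq:reduce} and \eqref{eq:moment}, gives $\E D_S\le C\ln2k$. Also $\E D_S^-\le\E(\tau-\sigma_K)^++\E(\sigma_K-R_S)^+\le C$.

(3) By (2) we may assume that $k$, and hence $n$, is large. Cauchy--Schwarz gives $Z^2\le\chi\langle\xi^2\rangle\le C\chi\Phi_a(x)$. By Lemma~\ref{lem:excess} and \eqref{eq:moment}, $\chi(\sigma_K)\ge c$ with probability at least $\frac12$. With probability bounded away from $0$, the set $S$ therefore contains at least $ck/2$ affected queues at time $\sigma_K$.

Each of these stays affected until it is touched. While $u$ of them are untouched, an event touches one at rate at most $(d+1)u$, and it touches at most $d$. So $\ln(1+u)$ has drift at least $-C$. Hence $\E(R_S-\sigma_K)^+\ge c\ln k-C$, and \eqref{eq:reduce} applies.

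(4) Let $X^*$ start from $Y^*(-T)$ and receive all jobs. Both $X$ and $Y^*$ lie between $Y$ and $X^*$. Define $\sigma_K$ from $X^*$, apply Lemma~\ref{lem:drain} to $(X^*,Y^*)$, and then apply Lemma~\ref{lem:clear} to $(X^*,Y)$ at time $\sigma_K$. This gives $\E(R_S^*-\sigma_K)^+\le C\ln2k$. The first claim follows because
\[
\E(\sigma_K-\tau)^+=\E\sigma_K-\E\tau+\E(\tau-\sigma_K)^+\le C .
\]
The total variation distance is at most $\Pr(R_S^*-\tau\ge t/2)+\Pr(N(t_*+t/2)>0)$. The variable $N(t_*+t/2)$ has mean $-n(1-\lambda)t/2$ and variance at most $Cn(T+t)$. The inequalities of Markov and Chebyshev finish the proof.
\end{proof}

\paragraph{Significance:} Consider a task that depends on a fixed set of $k$ servers. Those servers recover within expected time $O(\log2k)$ of the optimal time, however large the system and however long the burst. Fresh additive noise changes only the constant.

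\section{Exact information on queue sizes}\label{sec:exact}

From now on $\zeta=0$. The classical fixed point~\cite{VDK,Mitz} is $\pi_j=\lambda^{(d^j-1)/(d-1)}$, which satisfies $\pi_{j+1}=\lambda\pi_j^d$. Two rates govern the end of the recovery.

Near the fixed point, an excess job at height $j$ moves down at rate $1$ and up at rate $b_j=d\lambda\pi_j^{d-1}=d\lambda^{d^j}$. It disappears at height $0$. The generator of this walk is
\[
(Qw)_j=b_j(w_{j+1}-w_j)-(w_j-w_{j-1})\qquad(j\ge1,\ w_0=0).
\]
Graham~\cite[Theorem 2.5 and Section 4]{Graham} shows that $-Q$ is bounded and self-adjoint with respect to the reversible weights, and that the bottom $\gamma$ of its spectrum lies in $(0,1]$. Let $Q_J$ be the restriction to $\{1,\dots,J\}$ with $w_{J+1}=0$, and let $\gamma_J$ be the least eigenvalue of $-Q_J$. By the Rayleigh principle, $\gamma_J\downarrow\gamma$. By Perron--Frobenius, $\gamma_J$ has positive left and right eigenvectors.

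The second rate comes from the draining phase. A queue far above the average receives almost no jobs, but it can keep falling behind if its own clock is slow. Define
\[
h(\alpha)=\ln\frac1{1-\alpha}-\frac{\alpha}{1-\lambda},\qquad
\omega(\alpha)=\alpha h'(\alpha)-h(\alpha)=\frac\alpha{1-\alpha}-\ln\frac1{1-\alpha}.
\]
The function $h$ is strictly convex, with $h(0)=0$ and $h'(\lambda)=0$. It has a unique zero $\kappa\in(0,1)$, and $\kappa>\lambda$. The function $\omega$ is positive and increasing on $(0,1)$. We will see that $\gamma<1$. Put
\[
\varphi(z)=\min_{0<\alpha\le\gamma}\frac{1+z\,h(\alpha)^+}{\alpha},\qquad z_*=\frac1{\omega(\kappa)} .
\]

\begin{theorem}\label{th:sharp}
Fix $d\ge2$ and $0<\lambda<1<\Lambda$, and assume exact information. As $k=|S|\to\infty$, uniformly over $n\ge k$ and $T\ge1$,
\[
\E D_S=\Big(\varphi\Big(\frac m{\ln k}\Big)+o(1)\Big)\ln k .
\]
\begin{enumerate}
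\item If $\gamma\le\kappa$, then $\varphi(z)=1/\gamma$ for all $z$. This case holds when $\lambda$ is close to $1$; for $d=2$, it holds when $\lambda\ge0.6$.
\item If $\kappa<\gamma$, then $\varphi$ increases from $\varphi(0)=1/\gamma$ to $\varphi(z_*)=1/\kappa$ and is constant afterwards. This case holds when $\lambda$ is close to $0$; for $d=2$, it holds when $\lambda\le0.2$.
\end{enumerate}
\end{theorem}

This section supplies the estimates, and Section~\ref{sec:all} combines them.

\subsection{Queues that fall behind}

For $\theta>0$, let $U=\ln\Phi_\theta-\theta\bar x$. By Jensen's inequality, $U\ge0$.

\begin{lemma}\label{lem:tail}
Fix $\theta>0$, put $\alpha=1-e^{-\theta}$, and fix $0<\delta<\alpha$. For a small enough constant $\eta>0$, the functions $F_\theta=e^{\eta U}+\Psi$ and $G_\theta=\Phi_\theta^\eta+\Phi_a$ satisfy
\begin{align*}
\A F_\theta&\le\eta\big(\theta(1-\ell)-\alpha+\delta\big)F_\theta+C&&(\ell=\lambda,\Lambda),\\
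\A G_\theta&\le-cG_\theta+C&&(\ell=\lambda).
\end{align*}
A transition changes each by at most a constant factor. Moreover, $\E F_\theta(X(0))\le C$ and $\E G_\theta(Y(0))\le C$.
\end{lemma}

\begin{proof}
A change in queue $i$ changes $\ln\Phi_\theta$ by at most $\min(\theta,e^{\theta(x_i+1)}/(n\Phi_\theta))$. Each queue changes at rate at most $d\Lambda+1$. So for $f=\ln\Phi_\theta$ and for $f=U$, both $|\Delta f|$ and $\jsum|\Delta f|$ are bounded. For $\eta\le1$ it follows that
\begin{equation}\label{eq:eta}
\A e^{\eta f}\le(\eta\A f+C\eta^2)e^{\eta f},\qquad \A f\le C,
\end{equation}
with $C$ independent of $\eta$.

Let $0<\epsilon<1$, and suppose that at most a fraction $\epsilon$ of the depths exceed $r$. With exact information,
\[
\langle p_x(\xi)e^{\theta\xi}\rangle\le\langle e^{\theta\min(\xi,\xi')}\rangle\le e^{\theta r}+\epsilon\Phi_\theta .
\]
Since $\A\ln\Phi_\theta\le\A\Phi_\theta/\Phi_\theta$, equation \eqref{eq:basic} gives
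\begin{equation}\label{eq:log}
\A\ln\Phi_\theta\le-\alpha+\alpha I/\Phi_\theta+2\Lambda e^\theta\epsilon
\qquad\text{if }\Phi_\theta\ge e^{\theta r}/\epsilon .
\end{equation}
Fix $\epsilon$ with $(1+2\Lambda e^\theta)\epsilon\le\delta/2$, and then take $\eta\le a/(2\theta)$ small.

For $F_\theta$, use $r=\bar x+a^{-1}\ln(\Psi/\epsilon)$, as \eqref{eq:spread} permits. If the condition in \eqref{eq:log} holds, then $\alpha\le\theta$ and \eqref{eq:basic} give $\A U\le\theta(1-\ell)-\alpha+\delta/2$. If it fails, then $e^{\eta U}\le C\Psi^{1/2}$. In both cases, \eqref{eq:eta} yields
\[
\A e^{\eta U}\le\eta\big(\theta(1-\ell)-\alpha+\delta\big)e^{\eta U}+C\Psi^{1/2}.
\]
Add Lemma~\ref{lem:balance}. Half of its term $-c\Psi$ absorbs $C\Psi^{1/2}$, up to a constant. The other half gives the stated inequality once $\eta$ is small.

For $G_\theta$, use $r=a^{-1}\ln(\Phi_a/\epsilon)\ge0$. If the condition in \eqref{eq:log} holds, then $I/\Phi_\theta\le\epsilon$ and $\A\ln\Phi_\theta\le-\alpha/2$. If it fails, then $\Phi_\theta^\eta\le C\Phi_a^{1/2}$. Now use \eqref{eq:eta} and add \eqref{eq:phi}.

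From either start, we conclude that $\E G_\theta(Y(t))\le C$ for $t\ge-T$. As $F_\theta\le G_\theta$, this bounds $\E F_\theta(X(-T))$. The coefficient $\theta(1-\Lambda)-\alpha+\delta$ is negative, so $\E F_\theta(X(0))\le C$.
\end{proof}

\subsection{Excess jobs near equilibrium}

For $\ell=\lambda$ we have $\A s_j=\lambda(s_{j-1}^d-s_j^d)-(s_j-s_{j+1})$. We measure the distance from the fixed point by
\[
\rho(x)=\sum_{j\ge1}(2d)^{-j}|s_j(x)-\pi_j| .
\]

\begin{lemma}\label{lem:H}
There is a function $H$ with $0\le H\le\bar x+C$ and $|\Delta H|\le1/n$ such that, for $\ell=\lambda$,
\[
\A H\le-\rho/2+Cn^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $z_j=s_j-\pi_j$, so $z_0=0$. Write $\lambda(s_j^d-\pi_j^d)=\hat b_jz_j$ with $0\le\hat b_j\le d$. Then
\[
\A s_j=\hat b_{j-1}z_{j-1}-(1+\hat b_j)z_j+z_{j+1}.
\]
Let $J=\lceil n^{1/4}\rceil$, $u_j=\sum_{l=1}^j(2d)^{-l}$ and $f(z)=\sqrt{z^2+1/n}$. Define
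\[
H=\sum_{j=1}^Ju_jf(z_j)+u_J\sum_{j>J}s_j .
\]
A transition changes just one $s_j$, by $1/n$, so $H$ and $\Delta H$ have the stated bounds.

Since $f''\le\sqrt n$, the second-order terms in $\A H$ total at most $n^{-1/2}$. Since $|f'|\le1$ and $zf'(z)\ge|z|-n^{-1/2}$,
\[
f'(z_j)\A s_j\le\hat b_{j-1}|z_{j-1}|-(1+\hat b_j)|z_j|+|z_{j+1}|+(1+d)n^{-1/2}.
\]
For the tail,
\[
\A\sum_{j>J}s_j=\hat b_Jz_J-z_{J+1}\le\hat b_J|z_J|-|z_{J+1}|+2\pi_{J+1}.
\]
In the weighted sum, $|z_{J+1}|$ cancels. For $j\le J$, the coefficient of $|z_j|$ is at most $d(2d)^{-j-1}-(2d)^{-j}=-\frac12(2d)^{-j}$. The error terms, and the terms of $\rho$ with $j>J$, total $O(n^{-1/4})$.
\end{proof}

Summation by parts and the mean value theorem give, for $\ell=\lambda$,
\begin{equation}\label{eq:AW}
\A W=\sum_{j\ge1}v_j(\tilde b_jg_{j+1}-g_j),\qquad
d\lambda s_j(y)^{d-1}\le\tilde b_j\le d\lambda s_j(x)^{d-1}.
\end{equation}
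The next two lemmas use this identity to bound the decay of the excess from both sides.

\begin{lemma}\label{lem:fast}
We have $\gamma\le1/(1+b_1)$. Fix $0<\delta<\alpha<\gamma$ and let $\theta=\ln\frac1{1-\alpha}$. For all large $n$, from any pair $y\le x$,
\[
\E R_S\le\frac{\ln k+\ln\Phi_\theta(x)+C\bar x+C}{\alpha-\delta}.
\]
\end{lemma}

\begin{proof}
Solve $Q\hat w=-\alpha\hat w$ recursively from $\hat w_0=0$ and $\hat w_1=1$. The solution is positive for $j\ge1$. Otherwise, let $J+1$ be the first such index with $\hat w_{J+1}\le0$. Then $-Q_J\hat w\le\alpha\hat w$ on $\{1,\dots,J\}$. Pairing with the positive left eigenvector gives $\gamma_J\le\alpha$, a contradiction.

The increments satisfy $b_j\hat g_{j+1}=\hat g_j-\alpha\hat w_j$. If one were nonpositive, all later ones would be negative, and they would tend to $-\infty$ because $b_j\to0$. So all increments are positive. Hence $\hat g_j>\alpha\hat w_j$, that is, $\hat w_j>e^\theta\hat w_{j-1}$. In particular $1-\alpha=b_1\hat g_2>b_1\alpha$. As $\alpha<\gamma$ is arbitrary, this proves the first claim.

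Choose $J$ with $e^\theta b_J\le\delta/2$. Let $w_j=\hat w_j$ for $j\le J$, and $w_j=\hat w_Je^{\theta(j-J)}$ for $j>J$. For $j\le J$ we have $(Qw)_j\le-\alpha w_j$. For $j>J$ we have $g_j=\alpha w_j$ and $g_{j+1}\le e^\theta w_j$. Also $\tilde b_j\le b_{\min(j,J)}+C\rho(x)$. So \eqref{eq:AW} gives
\[
\A W\le\big(-\alpha+\delta/2+C_2\rho(x)\big)W .
\]

Next, $\jsum|\Delta W|\le CW$. By the triangle inequality it is enough to check this for one extra job at height $j$. Its height changes at rate at most $d+1$. With exact information, an arrival that joins its queue in $y$ joins a queue of depth $j-1$ or $j$ in $x$. So the height changes by at most one, and $w_{j+1}\le Cw_j$ gives the claim.

Put $V=We^{2C_2H(x)}$. By Lemma~\ref{lem:H}, for large $n$,
\begin{align*}
\A V&=e^{2C_2H}\Big(\A W+W\jsum(e^{2C_2\Delta H}-1)+\jsum\Delta W\,(e^{2C_2\Delta H}-1)\Big)\\
&\le\big(-\alpha+\delta/2+O(n^{-1/4})\big)V\le-(\alpha-\delta)V .
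\end{align*}
We have $\chi\le V$ and $V(0)\le C\Phi_\theta(x)e^{C\bar x}$. By \eqref{eq:last},
\[
\Pr(R_S>t)\le\min\big(1,\;Ck\Phi_\theta(x)e^{C\bar x}e^{-(\alpha-\delta)t}\big).
\]
Integrate over $t$.
\end{proof}

In what follows we consider sequences of instances with $k\to\infty$ and put $L=\ln k$. ``With high probability'' means with probability tending to $1$.

\begin{lemma}\label{lem:slow}
Let $\varsigma\ge0$ be a finite stopping time of the queues with $\E\bar Y(\varsigma)=O(1)$ and $\E\Phi_a(X(\varsigma))\le k^{O(1)}$. If $u,r>0$ are constants with $u+\gamma r<1$, then
\[
\Pr\big(Z(\varsigma)\ge k^{-u},\ R_S<\varsigma+rL\big)\to0 .
\]
\end{lemma}

\begin{proof}
Choose $J$ and $\delta>0$ with $u+\gamma_Jr<1-2\delta$. Let $\phi$ be the positive right eigenvector for $\gamma_J$, with $\phi_0=\phi_{J+1}=0$. Let $j_0\le J$ be the first index with $\phi_{j_0+1}\le\phi_{j_0}$, and take $w_j=\phi_{\min(j,j_0)}$. These weights are nondecreasing and bounded, so $cZ\le W\le CZ$. They satisfy $Qw\ge-\gamma_Jw$, and $g_{j+1}=0$ for $j\ge J$. By \eqref{eq:AW},
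\[
\A W\ge-\big(\gamma_J+C\rho(y)\big)W .
\]

On the event $Z(\varsigma)\ge k^{-u}$, run from $\varsigma$ to $\varsigma+rL$, stopping early if $W<k^{-1+\delta}$. Each transition changes $W$ by at most $C/n$. Only events that touch an affected queue change it, and these have total rate at most $CnW$. Before stopping, $nW\ge k^\delta$, so
\[
\jsum(\Delta\ln W)^2\le Ck^{-\delta},\qquad
\A\ln W\ge-\gamma_J-C\rho(y)-Ck^{-\delta}.
\]
The stopped martingale part of $\ln W$ has variance $o(1)$. By Lemma~\ref{lem:H},
\[
\E\int_\varsigma^{\varsigma+rL}\rho(Y(t))\,dt\le2\E H(Y(\varsigma))+CLn^{-1/4}=O(1).
\]
Thus, outside an event of probability $o(1)$, the stopped value of $\ln W$ is at least $-(u+\gamma_Jr)L-o(L)$. This rules out early stopping, so $Z(\varsigma+rL)\ge ck^{-1+\delta}$.

Finally, $Z\le L^2\chi+\sum_{j>L^2}s_j(x)$. At time $\varsigma+rL$, the last sum has expectation at most $k^{O(1)}e^{-aL^2}$ by \eqref{eq:phi}. Outside a further event of probability $o(1)$, we therefore have $\chi\ge k^{-1+\delta/2}$ at that time. The random set $S$ then misses all affected queues with probability at most $e^{-k\chi}=o(1)$.
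\end{proof}

\section{Putting it all together}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\emph{The function $\varphi$.} If $\gamma\le\kappa$, then $h^+=0$ on $(0,\gamma]$, so $\varphi=1/\gamma$. If $\kappa<\gamma$, the minimum is attained in $[\kappa,\gamma]$, where
\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial\alpha}\,\frac{1+zh(\alpha)}\alpha=\frac{z\omega(\alpha)-1}{\alpha^2}.
\end{equation}
The minimizer is $\kappa$ exactly when $z\ge z_*$, which gives the stated shape. In both cases $\varphi$ is continuous on $[0,\infty]$, with $\varphi(\infty)=1/\min(\gamma,\kappa)$.

Lemma~\ref{lem:fast} gives $\gamma\le1/(1+d\lambda^d)$, and $\kappa>\lambda$. This proves the load ranges in (1). The symmetrized matrix of $-Q_J$ has diagonal entries $1+b_j$ and off-diagonal entries $-\sqrt{b_j}$. Gershgorin's theorem gives $\gamma\ge1-2\sqrt{d\lambda^d}$. The inequality $\ln\frac1{1-\kappa}\ge\kappa/(1-\kappa/2)$ gives $\kappa\le2\lambda$. This proves the load ranges in (2).

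By compactness, it remains to show that $\E D_S/L\to\varphi(z)$ along any sequence with $k\to\infty$, $T\ge1$ and $m/L\to z\in[0,\infty]$.

\emph{Upper bound.} Fix $0<\alpha<\gamma$ and put $\theta=\ln\frac1{1-\alpha}$. Then $\theta(1-\lambda)-\alpha=(1-\lambda)h(\alpha)$. Fix a small $\delta>0$ and a large constant $K$. By \eqref{eq:reduce} and Lemma~\ref{lem:fast} at time $\sigma_K$,
\[
\E D_S\le\frac{L+\E U(X(\sigma_K))}{\alpha-\delta}+C .
\]

If $\alpha<\kappa$ and $\delta$ is small, Lemma~\ref{lem:tail} shows that $F_\theta(x)+\Phi_a(y)$ is a potential. Lemma~\ref{lem:drain} gives $\E U(X(\sigma_K))\le C$. So $\limsup\E D_S/L\le1/\alpha$, for every $z$ including $\infty$.

If $\alpha\ge\kappa$ and $z<\infty$, put $b=(1-\lambda)h(\alpha)+\delta>0$. Lemma~\ref{lem:tail} gives $\A F_\theta\le\eta b(F_\theta+A)$ for a constant $A$. Hence $\A\ln(F_\theta+A)\le\eta b$, and
\[
\E U(X(\sigma_K))\le b\,\E\sigma_K+C\le mh(\alpha)+\delta t_*+C .
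\]
Letting $k\to\infty$ and then $\delta\to0$ gives $\limsup\E D_S/L\le(1+zh(\alpha))/\alpha$. Optimizing over $\alpha$ in the two cases yields $\limsup\E D_S/L\le\varphi(z)$.

\emph{Lower bound from excess jobs.} Fix $0<r<1/\gamma$, a small $u>0$ and a large constant $K$. Lemma~\ref{lem:drain} and \eqref{eq:moment} let us apply Lemma~\ref{lem:slow} with $\varsigma=\sigma_K$. Together with Lemma~\ref{lem:excess}, it gives
\[
\Pr(R_S\ge\sigma_K+rL)\ge1-Ce^{-aK}-o(1).
\]
Use \eqref{eq:reduce}, and let $k\to\infty$, then $K\to\infty$, then $r\to1/\gamma$. We obtain $\liminf\E D_S/L\ge1/\gamma$. This settles the cases $\gamma\le\kappa$ and $z=0$.

\emph{Lower bound from queues that fall behind.} Suppose $\kappa<\gamma$ and $z>0$. Put $\hat z=\min(z,z_*)$, and let $\alpha\in[\kappa,\gamma]$ attain the minimum in $\varphi(\hat z)$. By \eqref{eq:derivative}, $\hat z\omega(\alpha)\le1$, with equality unless $\alpha=\gamma$. Therefore
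\begin{equation}\label{eq:dual}
\varphi(z)=\varphi(\hat z)=\hat zh'(\alpha)+\frac{1-\hat z\omega(\alpha)}\gamma .
\end{equation}
Choose positive constants $z',\epsilon,u,r$ with
\[
z'+2\epsilon<\hat z,\qquad z'\omega(\alpha)<u<1,\qquad u+\gamma r<1 .
\]
Set $K=(z'+2\epsilon)L$, $t_1=z'L/(1-\alpha)$ and $\varsigma=\sigma_K+t_1$. We use Lemma~\ref{lem:drain} with the potential $\Psi(x)+G_{2/\epsilon}(y)$. Its constants do not depend on $K$.

We have $\bar X(0)\ge N(0)/n$, and the latter has mean $m$ and variance $O(m)$. So $\sigma_K>0$ with high probability, and then $\bar X(\sigma_K)\ge K-1$. By \eqref{eq:spread} and $\E\Psi(X(\sigma_K))\le C$, with high probability at least $n/2$ queues have depth at least $(z'+\epsilon)L$ at time $\sigma_K$.

After $\sigma_K$ the clocks are independent Poisson processes. By Stirling's formula, a given clock rings exactly $\lfloor z'L\rfloor$ times in the next $t_1$ time units with probability $k^{-z'\omega(\alpha)+o(1)}$. Any of those $n/2$ queues with such a clock has depth at least $j=\lceil\epsilon L\rceil$ at time $\varsigma$. Since $nk^{-u}\to\infty$, binomial concentration gives $s_j(X(\varsigma))\ge2k^{-u}$ with high probability.

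In the other system, $s_j(Y(\varsigma))\le k^{-2}\Phi_{2/\epsilon}(Y(\varsigma))$. This is at most $1/k$ with high probability, because $\E G_{2/\epsilon}(Y(\varsigma))\le C$. Thus $Z(\varsigma)\ge k^{-u}$ with high probability.

Lemma~\ref{lem:drain} and \eqref{eq:moment} supply the moment hypotheses of Lemma~\ref{lem:slow}. So $R_S\ge\sigma_K+t_1+rL$ with high probability. By \eqref{eq:reduce},
\[
\liminf\frac{\E D_S}L\ge\frac{z'}{1-\alpha}+r-\frac{z'+2\epsilon}{1-\lambda}
=z'h'(\alpha)+r-\frac{2\epsilon}{1-\lambda}.
\]
Let $\epsilon\to0$, $r\to(1-u)/\gamma$, $u\to z'\omega(\alpha)$ and $z'\to\hat z$, in that order. The right side tends to \eqref{eq:dual}.
\end{proof}

\paragraph{Significance:} With exact information and $m\ge z_*\ln n$, the whole system recovers in expected time
\[
\frac m{1-\lambda}+(1+o(1))\frac{\ln n}{\min(\gamma,\kappa)} .
\]
For $d=2$ at loads $0.75$ and $0.95$, the two loads simulated in~\cite{DRU}, the coefficient of $\ln n$ is $1/\gamma$ for every $T\ge1$. At low load, few jobs arrive during the drain, so the scheduler has little opportunity to correct differences in service. The long-burst coefficient is then $1/\kappa\ge1/(2\lambda)$. In particular, the constant in an $O(\log n)$ bound on the increment cannot be uniform as $\lambda\to0$.

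\section{Related work}\label{sec:related}

\subsection{Foundations and convergence to the steady state}

Balanced allocation was analyzed by Azar, Broder, Karlin and Upfal~\cite{ABKU}, and its queueing version by Vvedenskaya, Dobrushin and Karpelevich~\cite{VDK} and Mitzenmacher~\cite{Mitz}. Mitzenmacher proved convergence of the fluid limit with a weighted $\ell_1$ distance. Lemma~\ref{lem:H} is a smoothed version of that idea for finite $n$. The operator $Q$ and its gap $\gamma$ come from Graham's study~\cite{Graham} of equilibrium fluctuations.

Luczak and McDiarmid~\cite{LM} proved mixing in time $O(\log n)$ from states with $O(n)$ jobs and maximum depth $O(\log n)$, with a logarithmic lower bound from the empty state. We use their monotone coupling and their method of following one extra job, and extend both to noise. Their theorem does not compare the recovery from a large backlog with the optimal recovery time.

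\subsection{Heavy loads and bursts}

The closest result is Theorem~1 of~\cite{DRU}, from which we take the problem and the comparison with an optimal recovery period. It draws on the heavily loaded analysis of Berenbrink, Czumaj, Steger and V\"ocking~\cite{BCSV}, and on work of Berenbrink, Friedetzky, Kling and Nagel~\cite{BFKN} on random deletions. The latter show that, at a given time, $O(n)$ balls lie above the average and the maximum exceeds the average by $O(\log n)$.

Lemma~\ref{lem:balance} is a pairwise form of the exponential potential argument of Peres, Talwar and Wieder~\cite{PTW}. Kalimulina~\cite[Lemma 3.3]{Kal} gives a related stationary bound for queues with exact information. Lemma~\ref{lem:drain} carries such estimates to the end of the drain, which is what allows bursts of any length.

\subsection{Imperfect information}

Los and Sauerwald~\cite{LS} bound the gap of two-choice allocation under several noise models, without departures. In~\cite{DRU}, fuzz is analyzed in the steady state, and the combination of bursts with stale information is studied by simulation. Theorem~\ref{th:main} covers bursts together with two-way fuzz. It does not cover stale information, where the errors depend on the history.

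\section{Conclusions}

At fixed rates, $d$-way balanced allocation restores a given queue within constant expected time of the optimal recovery time, and $k$ queues within $O(\log 2k)$. This holds for every burst length and under fresh additive noise. With exact information and bursts of length at least $1$, the coefficient of $\log k$ is determined by a competition between excess jobs near equilibrium and queues that fall behind during the drain. We have not determined that coefficient under noise, nor treated loads that tend to $1$ as $n$ grows.

\begin{thebibliography}{99}
\bibitem{ABKU} Y.~Azar, A.~Z. Broder, A.~R. Karlin and E.~Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29 (1999), 180--200.
\bibitem{BCSV} P.~Berenbrink, A.~Czumaj, A.~Steger and B.~V\"ocking. Balanced allocations: the heavily loaded case. \emph{SIAM J. Comput.} 35 (2006), 1350--1385.
\bibitem{BFKN} P.~Berenbrink, T.~Friedetzky, P.~Kling and L.~Nagel. Balls and bins and the infinite process with random deletions. arXiv:2510.14798, 2025.
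\bibitem{DRU} A.~Diwan, P.~Raghavan and E.~Upfal. Balanced allocation: considerations from large scale service environments. arXiv:2601.10874, 2026.
\bibitem{Graham} C.~Graham. A functional central limit theorem in equilibrium for a large network in which customers join the shortest of several queues. arXiv:math/0312334, 2003.
\bibitem{Kal} E.~Yu. Kalimulina. Critical heavy traffic and diffusion limits for shortest-of-$d$ dynamic routing. arXiv:2611.22569, 2026.
\bibitem{LS} D.~Los and T.~Sauerwald. Balanced allocations with the choice of noise. arXiv:2206.07503, 2022.
\bibitem{LM} M.~J. Luczak and C.~McDiarmid. On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34 (2006), 493--527.
\bibitem{Mitz} M.~Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12 (2001), 1094--1104.
\bibitem{PTW} Y.~Peres, K.~Talwar and U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms} 47 (2015), 760--775.
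\bibitem{VDK} N.~D. Vvedenskaya, R.~L. Dobrushin and F.~I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32 (1996), 15--27.
\end{thebibliography}

\end{document}
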